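# Smoothed Combinatorial Pure Exploration with Bottleneck Rewards: Exact Widest Paths from a Near-Linear Number of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples it takes to solve Combinatorial Pure Exploration with the Bottleneck reward function (CPE-B) *exactly* on typical instances. An adversary chooses the decision class and the means of $n$ base arms, and each mean then receives an independent Gaussian perturbation of standard deviation $\sigma$. We prove that on *every* undirected graph, an exactly optimal bottleneck path, spanning tree or Steiner tree can be identified with $\tilde O(n/\sigma^2)$ samples. This is optimal up to logarithmic factors, whereas the known gap-dependent guarantees can be as large as $n^2/\sigma^2$. The saving needs both the reward function and the decision class: paths with the linear reward require $\Omega(n^2/\sigma^2)$ samples, and bottleneck matchings have complexity $\tilde\Theta(n^2/\sigma^2)$. Our algorithms cover the fixed-confidence (FC) and fixed-budget (FB) settings, do not know $\sigma$, and do not need a unique optimal super arm. The proof rests on a percolation estimate valid on all finite graphs: once the means are known to accuracy $\Delta$, only $\tilde O(1+n\Delta^2/\sigma^2)$ edges can still affect the answer.

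## 1 Introduction

In pure exploration [9, 14], a learner samples arms with unknown means until it can name a best one. Combinatorial Pure Exploration (CPE) [7] asks instead for the best set of base arms, called a super arm, in a family such as the paths of a network.

Du, Kuroki and Chen [8] introduced CPE-B, where a super arm is only as good as its worst base arm. The standard example is a route whose rate is that of its slowest link. Their central question is how the bottleneck property can be used to save samples. They answer it with bounds of the form $\sum_e\Delta_e^{-2}$, for suitable gaps $\Delta_e$, which apply equally to paths, spanning trees and matchings.

Such bounds leave the size of the saving open. Among $n$ means spread over a range $\sigma$, one expects some to lie within $\sigma/n$ of the optimal value, and resolving one such near-tie costs $n^2/\sigma^2$ samples. Exact identification therefore appears to be inherently quadratic.

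In this paper, we settle the size of the saving in the smoothed model of Spielman and Teng [20]. The graph and the means are arbitrary, and the only assumption is a small random perturbation of the means. Some assumption is needed, because an adversary can otherwise make the cost unbounded with two arms.

**Challenges of smoothed CPE-B.** Consider an edge $e_0$ from $s$ to $u$, followed by $n-1$ parallel edges from $u$ to $t$, with all means drawn from $\mathcal N(0,\sigma^2)$. Typically the optimal value is $w(e_0)$, there are $\Theta(n)$ optimal paths, and other means lie within $O(\sigma/n)$ of $w(e_0)$ on both sides. The uniqueness assumption of [8] fails. The PAC guarantee of [8], at an accuracy that forces an exact answer, is of order at least $n^2/\sigma^2$. Yet one clearly good parallel edge makes all these near-ties harmless.

Near-ties are not always harmless. In the recursive networks of Moore and Shannon [17], the optimal value concentrates in a window of width $\sigma n^{-c}$ for some $c>0$. Two copies placed in parallel are then polynomially close, and the learner must choose between them. The task is thus to show that, on every graph and at every accuracy, few of the near-ties matter.

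**Contributions.** (i) We prove that exact bottleneck paths, spanning trees and Steiner trees in undirected graphs can be identified with $\tilde O(n/\sigma^2)$ samples (Theorems 1 and 2). (ii) We give a matching lower bound (Theorem 3). (iii) We show that bottleneck matchings and linear-reward paths need quadratically many samples (Theorem 4). (iv) We obtain an FB algorithm whose error decays exponentially once the budget is near-linear (Theorem 5).

At constant confidence and unit noise, with $\sigma\le1$, the smoothed FC sample complexities are as follows.

| Decision class | Reward | Sample complexity |
|---|---|---|
| Undirected paths, spanning trees, Steiner trees | bottleneck | $\tilde\Theta(n/\sigma^2)$ |
| Bipartite matchings; arbitrary classes | bottleneck | $\tilde\Theta(n^2/\sigma^2)$ |
| Undirected paths, spanning trees | linear | $\Omega(n^2/\sigma^2)$ |

All proofs are in the Appendix.

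### 1.1 Related Work

The closest work is [8]. Chen et al. [6] express the instance-wise complexity of linear CPE, and of general identification problems, through mathematical programs. They do not bound these programs on typical instances. Minimax trees, which are the series-parallel case of bottleneck paths, have gap-dependent guarantees in [11, 15, 16, 21]. Our result implies that a game tree of any shape with perturbed leaves can be solved exactly with a near-linear number of samples.

Beier and Vöcking [2] bound the smoothed gap between the two best solutions of a linear objective. Russo and Pacchiano [19] study best-arm identification under a prior. There, a learner that is correct on every instance has infinite average cost under a smooth prior. For this reason our bounds hold with high probability over the perturbation, rather than in expectation. We know of no earlier smoothed analysis of CPE-B.

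Our percolation estimate starts from the double-counting identity of Aizenman, Kesten and Newman [1], as developed by Gandolfi, Grimmett and Russo [10], Cerf [4] and Hutchcroft [12]. Those works bound the density of edges joining two large clusters. We apply their identity to all families of clusters at once, and then count the edges that matter after further edges are added at random. The exponent $2$ that results is the one in the finite-size scaling bound of Chayes et al. [5].

Our algorithms follow the templates of phased elimination [9] and sequential halving [13]. Contraction and deletion are standard for offline bottleneck problems [3], and giving accepted arms infinite weight comes from [8]. The main novelty lies in the analysis.

## 2 Problem Formulation

There are $n\ge2$ base arms. Playing $e\in[n]$ returns an independent $R$-sub-Gaussian reward with unknown mean $w(e)$. A decision class $\mathcal M$ is a nonempty family of nonempty subsets of $[n]$. A set is *feasible* if it contains a member of $\mathcal M$. For a vector $\boldsymbol v$, let
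$$\mathrm{opt}(\boldsymbol v)=\max_{M\in\mathcal M}\min_{e\in M}v(e).$$
Equivalently, $\mathrm{opt}(\boldsymbol v)$ is the largest $\theta$ for which $\{e:v(e)\ge\theta\}$ is feasible. The learner must return any super arm whose bottleneck value equals $\mathtt{OPT}=\mathrm{opt}(\boldsymbol w)$.

In a *connectivity class*, the base arms are the edges of a connected undirected multigraph $G$ with at least two terminal vertices. The super arms are the minimal edge sets connecting all terminals, that is, the Steiner trees. Two terminals give $s$-$t$ paths, and making every vertex a terminal gives spanning trees.

In the *$\sigma$-smoothed model*, an adversary fixes $\mathcal M$ and $\boldsymbol\mu\in\mathbb R^n$. The means $w(e)\sim\mathcal N(\mu(e),\sigma^2)$ are then drawn once, independently. They are almost surely distinct. We assume distinct means throughout, and write $e_*$ for the base arm with $w(e_*)=\mathtt{OPT}$. There may be exponentially many optimal super arms.

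In the FC setting, an algorithm is *$\delta$-correct* if, for every $\boldsymbol w$ with distinct entries, it returns an optimal super arm with probability at least $1-\delta$. Correctness thus does not rely on smoothing. In the FB setting, the algorithm has $T$ samples and minimizes its error probability. The notation $\tilde O$ hides factors polylogarithmic in $n$ and $R/\sigma$.

## 3 Algorithm for the Fixed-Confidence Setting

We first give an algorithm whose cost is governed by a hardness parameter $H$. We then bound $H$ in the smoothed model, which is the main result.

### 3.1 Algorithm BPE with Live-gap Dependent Results

The algorithm maintains disjoint sets $A$ and $D$ of accepted and rejected base arms, and samples only the *live* ones.

**Definition 1 (Live Arms).** For a connectivity class, contract the edges of $A$ and delete those of $D$. Call a resulting node terminal if it contains a terminal. Then $\mathrm{Live}(A,D)$ is the set of remaining edges that lie on a simple path between two distinct terminal nodes. For any other class, $\mathrm{Live}(A,D)=[n]\setminus(A\cup D)$.

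> **Algorithm 1: BPE (Bottleneck Prune-and-Eliminate), for the FC setting**
>
> 1. Set $A,D\leftarrow\varnothing$ and $U\leftarrow\mathrm{Live}(A,D)$.
> 2. For $k=0,1,\dots$, as long as $|U|>1$:
>    - (a) Set $\varepsilon_k=R2^{-k}$. Play each $e\in U$ exactly $m_k=\lceil 2\cdot4^k\ln(4n(k+1)^2/\delta)\rceil$ times, and let $\hat w(e)$ be the mean of these samples.
>    - (b) Let $\boldsymbol v$ equal $\hat{\boldsymbol w}$ on $U$, $+\infty$ on $A$ and $-\infty$ elsewhere. Set $\theta\leftarrow\mathrm{opt}(\boldsymbol v)$.
>    - (c) Add each $e\in U$ with $\hat w(e)>\theta+2\varepsilon_k$ to $A$, and each $e\in U$ with $\hat w(e)<\theta-2\varepsilon_k$ to $D$.
>    - (d) Set $U\leftarrow\mathrm{Live}(A,D)$.
> 3. Return a super arm contained in $A\cup U$.

**Pruning without resolving.** Step (d) discards edges without learning on which side of $\mathtt{OPT}$ they lie. In the example of Section 1, accepting one parallel edge turns all the others into loops. The following gap measures the accuracy at which an arm is discarded.

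**Definition 2 (Live Gap).** For $\Delta\ge0$, let
$$\Lambda(\Delta)=\mathrm{Live}\big(\{e:w(e)>\mathtt{OPT}+\Delta\},\ \{e:w(e)<\mathtt{OPT}-\Delta\}\big).$$
Let $\Delta_e=\min\{\Delta\ge0:e\in\Lambda(\Delta)\}$, with $\min\varnothing=\infty$, and let $H=\sum_{e\ne e_*}\Delta_e^{-2}$.

The set $\Lambda(\Delta)$ is a right-continuous step function of $\Delta$, and it is nondecreasing by Lemma 1. Hence $e\in\Lambda(\Delta)$ exactly when $\Delta_e\le\Delta$. Also, $\Delta_e\ge|w(e)-\mathtt{OPT}|$.

**Theorem 1 (Fixed-confidence Upper Bound).** *For every decision class and every $\boldsymbol w$, with probability at least $1-\delta$, BPE returns an optimal super arm using*
$$O\Big((n+R^2H)\big(\ln(n/\delta)+\ln\ln(3+R^2H)\big)\Big)$$
*samples.*

### 3.2 Remove Dependence on Gaps under Smoothing

**Theorem 2 (Smoothed Hardness).** *Let $\boldsymbol\mu\in\mathbb R^n$, $\sigma>0$ and $\eta\in(0,1/2]$. For each decision class, the following holds with probability at least $1-\eta$ over the perturbation, with universal constants.*

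*(i) If the class is a connectivity class, then*
$$H=O\left(\frac{n\ln^6(n/\eta)}{\sigma^2\eta^2}\right).$$

*(ii) For any class, $H=O\big(n^2\ln^5(n/\eta)/(\sigma^2\eta^2)\big)$.*

**Near-linear sample complexity.** Take $\sigma\le R$, $\delta\le1/2$ and $\eta=0.01$. On any graph and for any $\boldsymbol\mu$, with probability $0.99$ the instance is one on which BPE has sample complexity
$$\tilde O\big(nR^2\sigma^{-2}\ln\delta^{-1}\big).$$
Up to logarithms, this is the cost of estimating each mean to the coarse accuracy $\sigma$.

**Few near-ties are live.** About $n\Delta/\sigma$ means can lie within $\Delta$ of $\mathtt{OPT}$. We prove that only $\tilde O(1+n\Delta^2/\sigma^2)$ of these edges are live. Each costs about $R^2/\Delta^2$ samples, so each scale down to $\Delta\approx\sigma/\sqrt n$ costs $\tilde O(nR^2/\sigma^2)$. At that point only polylogarithmically many edges remain.

The count has two steps. First, we contract the edges above the window and order the resulting clusters so that the $j$-th has $\tilde O((\Delta/\sigma)\sqrt{n/j})$ near-tied edges to earlier clusters in expectation (Lemma 3). Second, a simple path between terminals cannot pass through a cluster that has only one usable edge. This lets us charge the live edges to the *squares* of these expectations (Lemma 4).

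**Time Complexity.** For a connectivity class, $\mathrm{opt}(\boldsymbol v)$ takes $O(n\log n)$ time by sorting and union-find. To compute $\mathrm{Live}(A,D)$, remove loops from the contracted graph and join a new vertex to every terminal node. The live edges are the original edges that share a biconnected component with this vertex. Each round therefore takes $O(n\log n)$ time beyond reading its samples. For other classes, BPE needs only the bottleneck maximization oracle of [8].

## 4 Lower Bounds

In this section, rewards are distributed as $\mathcal N(w(e),R^2)$. The first bound is a standard change of measure. It shows that the near-linear rate cannot be improved.

**Theorem 3 (Fixed-confidence Lower Bound).** *Let $G$ consist of $n$ parallel $s$-$t$ edges, and let $\boldsymbol\mu=\boldsymbol 0$ and $\delta<1/4$. With probability at least $1-1/n$ over $\boldsymbol w$, the following holds. If a $\delta$-correct algorithm returns the optimal path within $T$ samples with probability at least $1/2$, then*
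$$T\ge\frac{(n-1)R^2}{25\sigma^2\ln n}\ln\frac1{4\delta}.$$

The second bound shows that neither the reward function nor the decision class in Theorem 2(i) can be changed freely. It applies in both settings, even to algorithms that know $\boldsymbol\mu$ and $\sigma$.

**Theorem 4 (Quadratic Lower Bounds).** *For each problem below and each $k\ge1$, there are a graph with $n=\Theta(k)$ edges and a vector $\boldsymbol\mu$ with the following property. Any algorithm that returns an optimal super arm within $T$ samples with probability at least $2/3$, over both the perturbation and its run, has $T=\Omega(n^2R^2/\sigma^2)$.*

*(i) Maximum-cardinality bipartite matchings with the bottleneck reward.*

*(ii) Undirected $s$-$t$ paths, or spanning trees, with the linear reward.*

Paths and matchings, which obey the same bounds in [8], are therefore separated by a factor $\tilde\Theta(n)$.

## 5 Algorithm for the Fixed-Budget Setting

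With a fixed budget, we halve the number of live arms in each phase. No confidence radius is needed.

> **Algorithm 2: BPH (Bottleneck Prune-and-Halve), for the FB setting**
>
> 1. Set $P=\lceil\log_2n\rceil$, $A,D\leftarrow\varnothing$ and $U\leftarrow\mathrm{Live}(A,D)$.
> 2. As long as $j=|U|>1$:
>    - (a) Play each $e\in U$ exactly $\lfloor T/(Pj)\rfloor$ times. Compute $\hat{\boldsymbol w}$ and $\theta$ as in Algorithm 1.
>    - (b) Go through $U$ in decreasing order of $|\hat w(e)-\theta|$. Add $e$ to $A$ if $\hat w(e)\ge\theta$, and to $D$ otherwise. Stop as soon as $|\mathrm{Live}(A,D)|\le\lceil j/2\rceil$.
>    - (c) Set $U\leftarrow\mathrm{Live}(A,D)$.
> 3. Return a super arm contained in $A\cup U$.

**Theorem 5 (Fixed-budget Upper Bound).** *For $T\ge nP$, BPH uses at most $T$ samples and errs with probability at most*
$$2nP\exp\left(-\frac{T}{128PR^2H}\right).$$
*For a $\sigma$-smoothed connectivity class, with probability at least $1-\eta$ over the perturbation, this is at most*
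$$2nP\exp\left(-\Omega\Big(\frac{T\sigma^2\eta^2}{nR^2\ln^7(n/\eta)}\Big)\right).$$

The stopping point in step (b) can be found by binary search. For connectivity classes, BPH thus spends $O(n\log^2n)$ time on decisions.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, the smoothed sample complexity of exact CPE-B on undirected paths, spanning trees and matchings. The bottleneck property brings the cost down to near-linear for connectivity classes, while matchings are as hard as any decision class.

We have not optimized the logarithmic factors or the dependence on $\eta$. Directed paths remain open: our proof uses that clusters partition the vertices, so in digraphs we obtain only the quadratic bound of Theorem 2(ii).

# Appendix

## A CPE-B in the Fixed-Confidence Setting

### A.1 Properties of Live Arms

**Lemma 1.** *Let $A\subseteq A'$ and $D\subseteq D'$ with $A'\cap D'=\varnothing$, and let $U=\mathrm{Live}(A,D)$.*

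*(i) $\mathrm{Live}(A',D')\subseteq U$, with equality if $A'\cup D'$ is disjoint from $U$.*

*(ii) If $A\subseteq X\subseteq[n]\setminus D$, then $X$ is feasible if and only if $A\cup(X\cap U)$ is feasible.*

*Proof.* Only connectivity classes need an argument. For terminals $x,y$, let $g_{xy}(X)$ indicate that the edge set $X$ connects them. View $g_{xy}$ as a Boolean function on the cube $\{X:A\subseteq X\subseteq[n]\setminus D\}$.

We claim that $e$ is live if and only if some $g_{xy}$ depends on $e$ on this cube. If $e$ lies on a simple path $Q$ between the nodes of $x$ and $y$, then $g_{xy}(A\cup Q)=1$, and removing $e$ changes the value to $0$. Conversely, suppose $g_{xy}(X)=1$ and $g_{xy}(X\setminus\{e\})=0$ for two points of the cube. Then $x$ and $y$ lie in distinct nodes, $X$ contains a simple path between these nodes, and this path uses $e$.

Restricting to a subcube creates no new dependence. Fixing coordinates on which no $g_{xy}$ depends changes none of these functions. This proves (i). Feasibility is the conjunction of the $g_{xy}$, which proves (ii). ∎

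Call $(A,D)$ *sound* if $w(e)>\mathtt{OPT}$ on $A$ and $w(e)<\mathtt{OPT}$ on $D$.

**Lemma 2.** *Let $(A,D)$ be sound and $U=\mathrm{Live}(A,D)$.*

*(i) $e_*\in U$. If $U=\{e_*\}$, then $A\cup U$ is feasible and every super arm in it is optimal.*

*(ii) Suppose $|\hat w(e)-w(e)|\le\varepsilon$ on $U$, and compute $\theta$ as in Algorithm 1. Add to $A$ all $e\in U$ with $\hat w(e)>\theta+2\varepsilon$, and add to $D$ all $e\in U$ with $\hat w(e)<\theta-2\varepsilon$. Then the new pair is sound, and its live set is contained in $\Lambda(4\varepsilon)$.*

*Proof.* The set $X=\{e:w(e)\ge\mathtt{OPT}\}$ is feasible, and $X\setminus\{e_*\}$ is not. Both contain $A$ and avoid $D$. By Lemma 1(ii), $F=A\cup(X\cap U)$ is feasible and $F\setminus\{e_*\}$ is not. This gives (i).

For (ii), we have $\{e:v(e)\ge\mathtt{OPT}-\varepsilon\}\supseteq F$ and $\{e:v(e)>\mathtt{OPT}+\varepsilon\}\subseteq F\setminus\{e_*\}$. Hence $|\theta-\mathtt{OPT}|\le\varepsilon$. A newly accepted arm has $w(e)>\theta+\varepsilon\ge\mathtt{OPT}$, and the symmetric bound holds for a newly rejected arm. So the new pair is sound.

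Let $U'$ be its live set. By Lemma 1(i), $U'\subseteq U$. Every $e\in U'$ was left undecided, so $|w(e)-\mathtt{OPT}|\le4\varepsilon$. Put
$$A'=\{e\notin U':w(e)>\mathtt{OPT}\},\qquad D'=\{e\notin U':w(e)<\mathtt{OPT}\}.$$
This pair extends the new pair without meeting $U'$, so $\mathrm{Live}(A',D')=U'$. It also extends the pair defining $\Lambda(4\varepsilon)$. Lemma 1(i) now gives $U'\subseteq\Lambda(4\varepsilon)$. ∎

In particular, Lemma 2(i) shows that $\Delta_{e_*}=0$.

### A.2 Proof for Algorithm BPE

*Proof of Theorem 1.* An estimate in round $k$ errs by more than $\varepsilon_k$ with probability at most
$$2\exp\big(-m_k\varepsilon_k^2/(2R^2)\big)\le\frac{\delta}{2n(k+1)^2}.$$
So with probability at least $1-\delta$, no such error ever occurs. Assume this event. By Lemma 2 and induction, $(A,D)$ is always sound, and the output is optimal.

An arm $e\ne e_*$ is played in round $k\ge1$ only if $\Delta_e\le4\varepsilon_{k-1}$, that is, only if $4^k\le64R^2/\Delta_e^2\le64R^2H$. Summing the geometric series, $e$ is played
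$$O\Big((1+R^2\Delta_e^{-2})\big(\ln(n/\delta)+\ln\ln(3+R^2H)\big)\Big)$$
times. The arm $e_*$ is played only in rounds in which another arm is played, so it at most doubles the total. Summing over $e\ne e_*$ completes the proof. ∎

## B Smoothed Hardness

### B.1 A Percolation Estimate

Fix a connectivity class on a graph with vertex set $V$, so that $|V|\le2n$. Label each edge independently as *high* with probability $p_e$, *middle* with probability $a_e$, and *low* otherwise. Assume that, for some $b>0$,
$$a_e\le b\min\{p_e,1-p_e\}\quad\text{for all }e.\tag{1}$$
Let $A$ and $D$ be the sets of high and low edges. A *cluster* is a connected component of $(V,A)$. Put $r_e=a_e/(1-p_e)$, with $r_e=0$ if $a_e=0$. Given $A$, each edge $e\notin A$ is middle with probability $r_e$, independently. Fix $L\ge\ln(9n^2)$.

**Lemma 3 (Ordering of Clusters).** *With probability at least $1-8n^2e^{-L}$ over $A$, the clusters can be ordered as $C_1,\dots,C_N$ so that*
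$$S:=\sum_{j=1}^Nd_j^2\le49b^2nL^2,$$
*where $d_j$ is the sum of $r_e$ over the edges joining $C_j$ to $C_1\cup\dots\cup C_{j-1}$.*

*Proof.* Let $\xi_e=a_e/p_e$ if $e$ is high and $\xi_e=-r_e$ otherwise, with $\xi_e=0$ if $a_e=0$. Then $\mathbb E\xi_e=0$, and $|\xi_e|\le b$ by (1). For $W\subseteq V$, let $E(W)$ be the set of edges incident to a cluster that meets $W$, and let $h(W)=\sum_{e\in E(W)}\xi_e$.

Explore the graph from $W$ as follows. At each step, pick an unrevealed edge incident to a reached vertex and reveal whether it is high. If it is, both its endpoints become reached. This process reveals exactly $E(W)$, and each revealed label is independent of the past. Hoeffding's lemma and optional stopping give
$$\mathbb E\exp\big(\lambda h(W)-\lambda^2b^2|E(W)|/2\big)\le1\qquad\text{for all }\lambda\in\mathbb R.$$

For $1\le j\le|V|$, let $\lambda_j=b^{-1}\sqrt{jL/n}$. Consider the inequalities
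$$\lambda_jh(W)\le\tfrac32jL\quad(|W|=j),\qquad\qquad-\lambda_jh(\{x\})\le\frac{jL\,|E(\{x\})|}{2n}+L\quad(x\in V).\tag{2}$$
By Markov's inequality, the first fails with probability at most $e^{-jL}$ for a given $W$. The second fails with probability at most $e^{-L}$ for given $j$ and $x$. So they all hold except with probability
$$\sum_{j\ge1}(2ne^{-L})^j+4n^2e^{-L}\le8n^2e^{-L}.$$

Assume (2). Take any family $\mathcal C$ of $j$ clusters, and let $W$ contain one vertex from each. Let $r(\mathcal C)$ be the sum of $r_e$ over the edges joining two distinct members of $\mathcal C$. The sum $\sum_{x\in W}h(\{x\})$ counts these edges twice, and all other edges of $E(W)$ once. An edge between distinct clusters is not high, so it has $\xi_e=-r_e$. This gives the identity of [1]:
$$r(\mathcal C)=h(W)-\sum_{x\in W}h(\{x\}).$$
Since $\sum_{x\in W}|E(\{x\})|\le2n$, (2) yields
$$r(\mathcal C)\le\frac{7jL}{2\lambda_j}=\tfrac72b\sqrt{jnL}.$$

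Hence, in any family of $j$ clusters, some member has total weight at most $2r(\mathcal C)/j\le7b\sqrt{nL/j}$ to the others. Starting from all $N$ clusters, repeatedly remove such a member, and call it $C_j$ if $j$ clusters were present. Then
$$S\le49b^2nL\sum_{j\le2n}\frac1j\le49b^2nL(1+\ln2n)\le49b^2nL^2.\qquad∎$$

**Lemma 4 (Number of Live Edges).** *With probability at least $1-9n^2e^{-L}$, either $[n]\setminus D$ is infeasible or*
$$|\mathrm{Live}(A,D)|\le294b^2nL^2+2L.$$

*Proof.* Condition on a set $A$ for which Lemma 3 holds, and fix the ordering. If all terminals lie in one cluster, no edge is live, so assume otherwise.

Say that $C_j$ *owns* the middle edges joining it to clusters of smaller index, and let $Y_j$ be their number. The $Y_j$ are independent. Each is a sum of independent Bernoulli variables with total mean $d_j$, so $\mathbb E\,2^{Y_j}\le e^{d_j}$.

Process $j=N,N-1,\dots,1$. Call $C_j$ *marked* if it contains a terminal or is an endpoint of an edge kept at a previous step. If $C_j$ is marked or $Y_j\ge2$, *keep* all edges that $C_j$ owns. Let $X_j$ be the number of edges kept at this step, let $X=\sum_jX_j$, and let $N_*$ be the number of marked clusters.

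*Step 1: every live edge is kept.* Take a simple path of middle edges between two distinct terminal clusters, and suppose that some edge on it is not kept. Choose such an edge whose owner $C_j$ has the largest index. Then $C_j$ is unmarked and $Y_j=1$. Being unmarked, $C_j$ contains no terminal, so the path has a second edge at $C_j$. Since $Y_j=1$, this second edge is owned by a cluster of larger index. By the choice of $j$, it is kept. So $C_j$ is marked, a contradiction.

*Step 2: an exponential moment.* Whether $C_j$ is marked is determined by the previous steps. We claim that
$$\mathbb E\big[2^{X_j}\mid\text{previous steps}\big]\le\exp\big(3d_j^2+\tfrac1{12}\mathbf 1\{C_j\text{ is marked}\}\big).\tag{3}$$
The left side is always at most $e^{d_j}$. This proves (3) if $C_j$ is marked, because $d\le3d^2+\frac1{12}$ for all $d$. It also proves (3) if $d_j\ge1$.

In the remaining case, $d_j<1$ and $X_j=Y_j\mathbf 1\{Y_j\ge2\}$. Then $2^{X_j}\le1+3(2^{Y_j}-1-Y_j)$ for every value of $Y_j$. Taking expectations gives at most $1+3(e^{d_j}-1-d_j)\le1+3d_j^2$, which proves (3).

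Iterating (3) gives $\mathbb E[2^Xe^{-3S-N_*/12}]\le1$. So, except with probability $e^{-L}$,
$$X\ln2\le3S+N_*/12+L.\tag{4}$$

*Step 3: counting marked clusters.* Suppose $[n]\setminus D$ is feasible. Then every terminal cluster is an endpoint of a live edge, which is kept by Step 1. Hence every marked cluster is an endpoint of a kept edge, and $N_*\le2X$. Since $\ln2-\frac16>\frac12$, (4) gives $X\le6S+2L$. Step 1 and Lemma 3 finish the proof. ∎

### B.2 Proof of Theorem 2

Rescale and shift so that $\sigma=1$ and $\mathrm{opt}(\boldsymbol\mu)=0$. Put
$$\ell=\ln(16n/\eta),\qquad z=\sqrt{2\ell},\qquad L=5\ell,\qquad\rho_k=\frac{2^{-k}}{15z}\quad(0\le k\le K).$$
Here $K=\lceil\log_4(n\ell)\rceil$ for part (i), and $K=\lceil\log_2n\rceil$ for part (ii).

Let $\mathcal E_1$ be the event that $|w(e)-\mu(e)|\le z$ for all $e$. It fails with probability at most $ne^{-\ell}=\eta/16$. On $\mathcal E_1$, we have $|\mathtt{OPT}|\le z$.

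*Step 1: fixed windows.* At scale $k$, a *cell* is an interval $(i\rho_k,(i+1)\rho_k]$ with $i\in\mathbb Z$. Its *window* is $I=((i-1)\rho_k,(i+2)\rho_k]$. Label an arm high, middle or low according to whether its mean lies above, in or below $I$. Write $\mathrm{Live}(I)$ for the live set obtained by accepting the high arms and rejecting the low ones. If $I_k$ is the window of the cell containing $\mathtt{OPT}$, then Lemma 1(i) gives
$$\Lambda(\rho_k)\subseteq\mathrm{Live}(I_k).\tag{5}$$

Call a window *central* if its cell meets $[-z,z]$. Central windows lie in $[-2z,2z]$, and on $\mathcal E_1$ every $I_k$ is central. We have $n\le e^\ell/32$, $\ell\le e^\ell/13$ and $2^K\le2\max\{n,\ell\}$. So the number of central windows over all scales is at most
$$\sum_{k\le K}(60\ell\,2^k+2)\le124\ell\,2^K\le2e^{2\ell}.$$

*Step 2: live sets of central windows.* Fix a central window $I=(\tau-3\rho_k,\tau]$, and consider part (i). On $\mathcal E_1$, an edge with $\mu(e)>3z$ is high, and an edge with $\mu(e)<-3z$ is low. Give these edges those labels deterministically. The labels remain independent, and they agree with the true labels on $\mathcal E_1$.

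For any other edge, $x=\tau-\mu(e)$ satisfies $|x|\le5z$. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Using $\varphi(x-u)\le\varphi(x)e^{|xu|}$ and the Mills ratio bound, we get
$$a_e\le3\rho_k\varphi(x)e^{15z\rho_k},\qquad\min\{p_e,1-p_e\}=1-\Phi(|x|)\ge\frac{\varphi(x)}{1+|x|}\ge\frac{\varphi(x)}{6z}.$$
Since $15z\rho_k=2^{-k}\le1$, condition (1) holds with $b=4\cdot2^{-k}$, and Lemma 4 applies.

For part (ii), each arm is middle with probability at most $2\rho_k$. The number $Y$ of middle arms thus satisfies $\mathbb E\,2^Y\le e^{2\rho_kn}$. So $|\mathrm{Live}(I)|\le Y\le3\rho_kn+2L$, except with probability $e^{-L}$.

In either part, let $\mathcal E_2$ be the event that the stated conclusion holds for all central windows. It fails with probability at most $2e^{2\ell}\cdot9n^2e^{-5\ell}\le e^{-\ell}\le\eta/16$.

The arms that are not low for $I_k$ include $\{e:w(e)\ge\mathtt{OPT}\}$, so they form a feasible set. Therefore, on $\mathcal E_1\cap\mathcal E_2$, for all $k\le K$,
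$$|\mathrm{Live}(I_k)|=\begin{cases}O(4^{-k}n\ell^2+\ell)&\text{in part (i)},\\ O(\rho_kn+\ell)&\text{in part (ii)}.\end{cases}\tag{6}$$
By the choice of $K$, in both parts $|\mathrm{Live}(I_K)|\le J$ for a deterministic $J=O(\ell)$.

*Step 3: gaps above $\rho_K$.* By (5),
$$\sum_{e:\,\Delta_e>\rho_K}\Delta_e^{-2}\le n\rho_0^{-2}+\sum_{k<K}|\mathrm{Live}(I_k)|\,\rho_{k+1}^{-2}.$$
Substitute (6) and $\rho_k^{-2}=450\ell\,4^k$. The right side is $O(n\ell^4)$ in part (i), and $O(n^2\ell^2)$ in part (ii).

*Step 4: the remaining gaps.* Condition on the scale-$K$ cell of every $w(e)$. Maxima and minima commute with rounding, so these cells determine the cell of $\mathtt{OPT}$. They therefore determine $I_K$ and $B=\mathrm{Live}(I_K)$.

Let $\mathcal G$ be the event that $I_K$ is central, $|B|\le J$, and $|\mu(e)|\le3z$ for all $e\in B$. This event is determined by the cells, and it contains $\mathcal E_1\cap\mathcal E_2$.

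Given the cells, the means are still independent. On $\mathcal G$, each $w(e)$ with $e\in B$ has conditional density at most $e^{5z\rho_K}/\rho_K\le2/\rho_K$. Put $\gamma=\eta\rho_K/(8J^2)$. The conditional probability that two means in $B$ are within $\gamma$ of each other is at most
$$\frac{J^2}{2}\cdot\frac{4\gamma}{\rho_K}=\frac\eta4.$$

Suppose this does not happen. By (5), every arm with $\Delta_e\le\rho_K$ lies in $B$, including $e_*$. Since $\Delta_e\ge|w(e)-w(e_*)|$,
$$\sum_{e\ne e_*:\,\Delta_e\le\rho_K}\Delta_e^{-2}\le2\sum_{i\ge1}(i\gamma)^{-2}\le\frac{256J^4}{\eta^2\rho_K^2}.$$
This is $O(n\ell^6/\eta^2)$ in part (i), and $O(n^2\ell^5/\eta^2)$ in part (ii).

The total failure probability is at most $\eta/16+\eta/16+\eta/4<\eta$. Adding Steps 3 and 4 and undoing the scaling proves the theorem. ∎

## C Lower Bounds

We use Lemma 1 of [14]. Suppose an algorithm stops within $T$ samples and plays arm $e$ a random number $N_e$ of times. Then, for every event $\mathcal H$ determined by its run,
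$$\sum_e\mathbb E_{\boldsymbol w}[N_e]\,\frac{(w(e)-w'(e))^2}{2R^2}\ \ge\ \mathrm{kl}\big(\Pr\nolimits_{\boldsymbol w}[\mathcal H],\Pr\nolimits_{\boldsymbol w'}[\mathcal H]\big),\tag{7}$$
where $\mathrm{kl}$ is the binary relative entropy. Below, every algorithm is cut off after $T$ samples.

*Proof of Theorem 3.* With probability at least $1-1/n$, all means satisfy $|w(e)|\le2\sigma\sqrt{\ln n}$. Fix such a $\boldsymbol w$ and an edge $e\ne e_*$. Raise $w(e)$ by $5\sigma\sqrt{\ln n}$ to obtain $\boldsymbol w'$, in which $e$ is the best edge.

The event that the algorithm returns $\{e_*\}$ has probability at least $1/2$ under $\boldsymbol w$, and at most $\delta$ under $\boldsymbol w'$. By (7),
$$\mathbb E_{\boldsymbol w}[N_e]\,\frac{25\sigma^2\ln n}{2R^2}\ge\mathrm{kl}(\tfrac12,\delta)\ge\frac12\ln\frac1{4\delta}.$$
Summing over the $n-1$ edges $e\ne e_*$ gives the claim. ∎

For Theorem 4, we first prove the following lemma.

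**Lemma 5.** *Let $\boldsymbol w\mapsto\boldsymbol w'$ preserve the law of $\boldsymbol w$. Suppose that, with probability at least $5/6$, the instances $\boldsymbol w$ and $\boldsymbol w'$ have no optimal super arm in common. Then overall success probability at least $2/3$ requires*
$$T\ge\frac{R^2}{9\,(\mathbb E\|\boldsymbol w-\boldsymbol w'\|_\infty)^2}.$$

*Proof.* Let $q(\boldsymbol w)$ be the success probability on $\boldsymbol w$. If the two instances share no optimal super arm, then (7) and Pinsker's inequality give
$$q(\boldsymbol w)+q(\boldsymbol w')\le1+\sqrt T\,\|\boldsymbol w-\boldsymbol w'\|_\infty/(2R).$$
Otherwise the left side is at most $2$. Taking expectations yields $\frac43\le\frac76+\sqrt T\,\mathbb E\|\boldsymbol w-\boldsymbol w'\|_\infty/(2R)$, which rearranges to the claim. ∎

*Proof of Theorem 4(i).* We use superconcentrators [18]. There is a directed acyclic graph with $2k$ inputs, $2k$ outputs, and $O(k)$ vertices and arcs, with two properties. The inputs have no incoming arcs, and any $k$ inputs are joined to any $k$ outputs by $k$ vertex-disjoint paths.

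Fix a set $Z$ of $k$ outputs, and apply the usual reduction from disjoint paths to matchings. The bipartite graph has a right vertex $x^{\rm in}$ for every vertex $x$, and a left vertex $x^{\rm out}$ for every $x\notin Z$. For each $x\notin Z$, it has an *identity edge* $x^{\rm out}x^{\rm in}$, and an edge $x^{\rm out}y^{\rm in}$ for every arc $(x,y)$. So $n=\Theta(k)$. Call the identity edges of the $2k$ inputs *test edges*.

The identity edges cover the left side, so every maximum matching misses exactly $k$ right vertices. For an input $x$, the only edge at $x^{\rm in}$ is its test edge. Hence every maximum matching contains at least $k$ test edges.

Conversely, choose any $k$ inputs, and join the other $k$ inputs to $Z$ by disjoint paths. Take the edges given by the arcs of these paths, together with the identity edges of all vertices off the paths. This is a maximum matching, and its test edges are exactly the chosen ones.

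Set $\mu(e)=0$ on the test edges. On the other edges, take $\mu(e)$ so large that, with probability at least $5/6$, their means exceed all test means. On this event, the test edges of any optimal matching are exactly the $k$ best ones.

Let $\boldsymbol w'$ exchange the $k$-th and $(k+1)$-th largest test means. By exchangeability, this map preserves the law of $\boldsymbol w$. On the event above, $\boldsymbol w$ and $\boldsymbol w'$ share no optimal matching. Finally,
$$\mathbb E\|\boldsymbol w-\boldsymbol w'\|_\infty=\sigma\binom{2k}{k}\int\Phi(x)^k(1-\Phi(x))^k\,dx\le\frac{\sigma}{\sqrt{\pi k}}\int e^{-kx^2/2}\,dx=\frac{\sqrt2\,\sigma}{k}.$$
Here we used $\binom{2k}k\le4^k/\sqrt{\pi k}$ and $4\Phi(x)(1-\Phi(x))\le e^{-x^2/2}$. The latter follows by comparing the Gaussian measure of a centered square with that of its inscribed disc. Lemma 5 gives $T\ge k^2R^2/(18\sigma^2)$. ∎

*Proof of Theorem 4(ii).* Join $s$ to $t$ by $k$ pairs of parallel edges in series, with $\boldsymbol\mu=\boldsymbol 0$. The $s$-$t$ paths of this graph are exactly its spanning trees. Under the linear reward, the unique optimum takes the better edge of each pair.

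Let $\boldsymbol w'$ exchange the two means in the pair with the smallest absolute difference. This preserves the law of $\boldsymbol w$ and changes the optimum. Each absolute difference is half-normal, with hazard rate at least $1/(\sigma\sqrt\pi)$. The smallest of the $k$ differences therefore has mean at most $\sigma\sqrt\pi/k$. Lemma 5 gives $T\ge k^2R^2/(9\pi\sigma^2)$. ∎

## D CPE-B in the Fixed-Budget Setting

*Proof of Theorem 5.* Each phase takes $|U|$ from $j$ to at most $\lceil j/2\rceil$. So there are at most $P$ phases, each using at most $T/P$ samples.

Sort the gaps as $0=\Delta_{(1)}\le\dots\le\Delta_{(n)}$. Consider a phase that starts with a sound pair and $|U|=j\ge2$. Put $i=\lceil j/2\rceil+1\le j$, and let $\varepsilon=\max_{e\in U}|\hat w(e)-w(e)|$.

Suppose $4\varepsilon<\Delta_{(i)}$. The arms with $|\hat w(e)-\theta|>2\varepsilon$ come first in step (b). By Lemma 2(ii), deciding all of them would leave a sound pair with at most $|\Lambda(4\varepsilon)|\le i-1=\lceil j/2\rceil$ live arms. Step (b) therefore stops no later than this, and the pair stays sound.

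If $\Delta_{(i)}=\infty$, the supposition always holds. Otherwise, $H\ge(i-1)\Delta_{(i)}^{-2}\ge j/(2\Delta_{(i)}^2)$. Since $T\ge nP$, each arm in $U$ is played at least $T/(2Pj)$ times. So the supposition fails with probability at most
$$2j\exp\left(-\frac{T}{2Pj}\cdot\frac{\Delta_{(i)}^2}{32R^2}\right)\le2n\exp\left(-\frac{T}{128PR^2H}\right).$$
A union bound over the phases and Lemma 2(i) prove the first bound. The second follows from Theorem 2(i). ∎
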